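# A recurrent network for compressive sampling with global convergence at a condition-free rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a recurrent network for the $\ell_1$ recovery of a signal of length $n$ from exact or noisy measurements. The measurement matrix can be any matrix of full row rank, scaled so that its smallest singular value is at least one. The network adapts its gain and an $n\times n$ weight matrix, and it solves no linear system. From every initial state with positive gain and positive definite weights, its output approaches the solution set of the unsmoothed problem. The errors in the objective and the constraint decay like $e^{-ct/\sqrt n}$, where $c$ is an absolute constant. The data and the initial state enter the settling time only through a logarithm. For small initial weights, the time bound also holds under Euler discretization with an absolute constant step. We also show that the models of Leung, Sum and Constantinides can need time of order $1/\zeta$ to reach accuracy $\zeta$. Their noisy model can have a stable wrong equilibrium, but it converges to its intended equilibrium from almost every initial state when the noise level is small enough.

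**Keywords:** Neural circuit; Compressive sampling; Global convergence; Settling time

## 1. Introduction

A neural circuit solves an optimization problem by letting its state evolve until the answer can be read from the neurons. Its value therefore depends on where the state goes, from which initial states it gets there, and how long this takes.

Leung, Sum and Constantinides [1] applied Lagrange programming neural networks (LPNNs) [2] to compressive sampling, with a smooth substitute for the $\ell_1$ norm. They proved global convergence for exact measurements and local stability for noisy measurements. They gave no rate, and they asked for globally stable dynamics in the noisy case.

Much has been added since then. The smoothing was removed in [3], with local stability. Globally convergent networks for exact measurements appear in [4–6]. For smooth strictly convex programs, projecting the multiplier onto the nonnegative numbers gives global convergence [7], which settles the qualitative question for the smoothed noisy problem.

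Rates are also known. There are exponential bounds for the locally competitive algorithm [8], semi-global exponential bounds for primal–dual flows [9–11], and fixed-time bounds under restricted isometry [12]. These rates depend on condition numbers of the instance, and often on the initial state. The Newton flows of [13,14] have a prescribed settling time that is independent of the data. However, they define the velocity through a linear system that must be solved at every instant, and they use a non-Lipschitz acceleration. Generic simulations of digital algorithms by differential equations [15] need an encoded initial state.

This paper gives one explicit, locally Lipschitz network for both recovery problems. For a suitably scaled matrix of full row rank, it reaches accuracy $\zeta$ for the unsmoothed problem in time
$$O\big(\sqrt n\,[\ln(1/\zeta)+\text{a logarithm of the data and the initial state}]\big).$$
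This holds from every initial state with positive gain and positive definite weights (Theorem 3). No sparsity, restricted isometry or uniqueness is assumed. The speed is not obtained by rescaling time: for small initial weights, the same bound counts Euler steps (Theorem 4). We know of no earlier network for either problem with this combination of properties. The price is an $n\times n$ matrix of adaptive weights and a gain that grows with the accuracy.

Several ingredients are borrowed.

- The factor $\sqrt n$, the Newton decrement and the idea of initializing by running a path backwards come from interior-point theory [16,17].
- Our smoothing of the absolute value was used in [18].
- Our multiplier is the Chen–Harker–Kanzow–Smale smoothing function. See [19] for path following by smoothing Newton methods.
- The weight equation is the Riccati filter of [20], a continuous form of the Newton–Schulz iteration. Another way to adapt a preconditioner along a central path is given in [21].

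Our contribution is a single autonomous system in which these mechanisms run simultaneously, together with its global analysis. We do not claim to improve on digital solvers, for which better iteration bounds are known in the noise-free case [22].

Section 2 recalls the recovery problems and the models of [1]. Section 3 defines and analyzes the new network. Section 4 compares it with the models of [1] and examines their global behavior. Section 5 gives concluding remarks.

## 2. Background

### 2.1. Compressive sampling

Let $\Phi\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. Let $b\in\mathbb R^m$ and $\varepsilon\ge0$. We write $\|\cdot\|$ for the Euclidean norm and $r=b-\Phi x$ for the residual. The recovery problem is
$$\min\ \|x\|_1\quad\text{subject to}\quad\|r\|\le\varepsilon. \tag{1}$$
Basis pursuit is the case $\varepsilon=0$. For noise of variance $\sigma^2$, one takes $\varepsilon^2=m\sigma^2$. Multiplying $\Phi$, $b$ and $\varepsilon$ by a common positive factor does not change (1). Except in Section 3.5, we therefore assume
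$$\Phi\Phi^T\succeq I. \tag{2}$$
Then $\Phi^+=\Phi^T(\Phi\Phi^T)^{-1}$ has norm at most one.

Let $f^*$ be the optimal value and $X^*$ the solution set. We measure accuracy by
$$\operatorname{err}(x)=\max\{\|x\|_1-f^*,\ \|r\|-\varepsilon,\ 0\}.$$
Weak duality gives
$$f^*\ge b^Ty-\varepsilon\|y\|\quad\text{whenever }\|\Phi^Ty\|_\infty\le1. \tag{3}$$

Each instance has a constant $K$ such that
$$\operatorname{dist}(x,X^*)\le K\sqrt{\operatorname{err}(x)}\quad\text{whenever }\operatorname{err}(x)\le1. \tag{4}$$
To see this, fix $\bar x\in X^*$. We first note that $\|\Phi(x-\bar x)\|^2=O(\operatorname{err}(x))$. This is immediate if $\varepsilon=0$ or $\varepsilon\ge\|b\|$. Otherwise (1) has a Lagrange multiplier $\bar\mu>0$, and
$$\bar\mu\|\Phi(x-\bar x)\|^2\le\|x\|_1-f^*+\bar\mu(\|r\|^2-\varepsilon^2).$$
By Hoffman's theorem [23], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Applying this to $\{x:\Phi x=\Phi\bar x,\ \|x\|_1\le f^*\}\subseteq X^*$ gives (4).

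### 2.2. Lagrange programming neural networks

An LPNN descends a Lagrangian in the variables and ascends it in the multipliers. In [1], the objective of (1) is replaced by $a^{-1}\sum_i\ln\cosh(ax_i)$ with a fixed gain $a$. For $\varepsilon=0$, the model has a vector multiplier:
$$\dot x=-\tanh(ax)+\Phi^T\mu,\qquad\dot\mu=r. \tag{5}$$
For $0<\varepsilon<\|b\|$, it has a scalar multiplier:
$$\dot x=-\tanh(ax)+2\mu\Phi^Tr,\qquad\dot\mu=\|r\|^2-\varepsilon^2. \tag{6}$$
In the second case, the smoothed problem has a unique minimizer $x^*$ and a multiplier $\mu^*$, which satisfy
$$\tanh(ax^*)=2\mu^*\Phi^Tr^*,\qquad\|r^*\|=\varepsilon,\qquad\mu^*>0. \tag{7}$$
Theorem 2 of [1] states that (5) converges globally to the smoothed minimizer. Theorem 5 of [1] states that $(x^*,\mu^*)$ is locally asymptotically stable for (6).

## 3. A self-tuning network for compressive sampling

### 3.1. Sparse signal, with or without noise

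For $u\in\mathbb R$, put $q=q(u)=\sqrt{1+u^2}$. The activation function and its integral are
$$\varphi(u)=\frac{u}{1+q},\qquad\psi(u)=q-1-\ln\frac{1+q}{2}.$$
Like $\tanh$, the function $\varphi$ is odd and increases from $-1$ to $1$. Direct calculation gives
$$u\varphi=q-1,\quad 1-\varphi^2=\frac2{1+q},\quad\varphi'=\frac1{q(1+q)},\quad\frac{\varphi''}{\varphi'}=-\frac{u(1+2q)}{q^2(1+q)}.$$
These identities imply
$$\begin{gathered}
0\le\psi\le q-1,\qquad |u|(1-|\varphi|)\le1,\qquad \sqrt{\varphi'}\le2(1-|\varphi|),\\
\frac1{2q^2}\le\varphi'\le\frac12,\qquad u^2\varphi'\le1,\qquad -2\le\frac{u\varphi''}{\varphi'}\le0,\qquad|\varphi''|\le2(\varphi')^{3/2}.
\end{gathered} \tag{8}$$
The last inequality reduces to $(q-1)(1+2q)^2=4q^3-3q-1\le4q^3$.

For a gain $a>0$, define
$$g=\frac{a^2}2(\|r\|^2-\varepsilon^2),\qquad\lambda=\frac{g+\sqrt{g^2+4}}2.$$
The number $\lambda$ acts as a Lagrange multiplier. It is always positive, and it satisfies $\lambda-1/\lambda=g$ and $d\lambda/dg=\lambda^2/(1+\lambda^2)$. The energy is
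$$E(x,a)=\sum_i\psi(ax_i)+\frac{\lambda^2}2+\ln\lambda.$$
With $\nabla g=-a^2\Phi^Tr$, its gradient and Hessian in $x$ are
$$G=a\varphi(ax)+\lambda\nabla g,\qquad H=D+Q+ww^T\succ0,$$
where
$$D=a^2\operatorname{diag}(\varphi'(ax_i)),\qquad Q=\lambda a^2\Phi^T\Phi,\qquad w=\frac{\lambda\nabla g}{\sqrt{1+\lambda^2}}.$$

The state consists of the variable neurons $x$, the gain $a$, and a symmetric positive definite weight matrix $Z$. Fix
$$\eta=10^{-2},\qquad\gamma=10^{-5}/\sqrt n,\qquad\chi(\rho)=\max\{-1,\min\{1,3-2\rho/\eta\}\}.$$
The constants have not been optimized. With the drive $v=-ZG$ and the activity $\rho=(v^THv)^{1/2}$, the dynamics are
$$\dot x=\frac{v}{\max\{1,\rho/\eta\}},\qquad\dot Z=Z-ZHZ,\qquad\dot a=\gamma a\,\chi(\rho). \tag{9}$$
Thus the gain rises while the activity is low and falls while it is high.

The following notation is used only in the analysis:
$$\begin{gathered}
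s=\ln a,\qquad|z|_H=(z^THz)^{1/2},\qquad|z|_*=(z^TH^{-1}z)^{1/2},\\
d=H^{-1}G,\qquad\delta=|d|_H=|G|_*,\qquad S=\sum_iq(ax_i)+\lambda^2+a^2\varepsilon^2.
\end{gathered}$$
A subscript $0$ denotes an initial value, and $E_+=\max\{E,0\}$.

### 3.2. Optimality

We begin with estimates that hold at every state, feasible or not.

**Lemma 1.** *Under (2), the following hold for all $x$ and all $a>0$.*

*(a) $\lambda\le2\sqrt n+2\delta$.*

*(b) $|\partial_sG|_*\le7\delta+10\sqrt n$.*

*(c) Along any locally Lipschitz path $(x(t),s(t))$, almost everywhere,*
$$\pm\dot H\preceq(3|\dot x|_H+8|\dot s|)H,\qquad|\dot S|\le(2|\dot x|_H+4|\dot s|)S.$$

*(d) $-\ln(1+a^2\varepsilon^2)\le E\le S$ and $\partial_sE\ge E_+-2$.*

**Proof.** (a) We may assume $\lambda\ge2$. Then $R=a\|r\|$ satisfies $R^2\ge2g\ge3\lambda/2\ge3$. Take $z=\Phi^+r$, so that $\Phi z=r$ and $\|z\|\le\|r\|$. We get
$$-G^Tz\ge\lambda R^2-\sqrt nR,\qquad|z|_H^2\le\tfrac12R^2+\lambda R^2+R^4\le2R^4.$$
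Since $-G^Tz\le\delta|z|_H$, it follows that $\lambda\le\sqrt n/R+\sqrt2\,\delta$.

(b) We have $\partial_sg=2g$ and $\partial_s\nabla g=2\nabla g$. Hence
$$\partial_s\ln\lambda=2\frac{\lambda^2-1}{\lambda^2+1}\in[-2,2],\qquad\partial_sG=G+Dx+(1+\partial_s\ln\lambda)\sqrt{1+\lambda^2}\,w.$$
Since $D\preceq H$, (8) gives $|Dx|_*^2\le x^TDx\le n$. Since $ww^T\preceq H$, we have $|w|_*\le1$. Therefore $|\partial_sG|_*\le\delta+\sqrt n+3(1+\lambda)$, and (a) gives the claim.

(c) First vary $s$. By (8), $0\preceq\partial_sD\preceq2D$. Also,
$$\partial_sQ=(2+\partial_s\ln\lambda)Q,\qquad\partial_sw=\Big(2+\frac{\partial_s\ln\lambda}{1+\lambda^2}\Big)w.$$
Both factors lie in $[0,4]$, so $0\preceq\partial_sH\preceq8H$.

Next vary $x$ in a direction $z$ with $|z|_H=1$. Since $a|z_i|\sqrt{\varphi'(ax_i)}\le1$, (8) gives $\pm\partial_zD\preceq2D$. Put $\tau=\partial_z\ln\lambda=w^Tz/\sqrt{1+\lambda^2}$, so that $|\tau|\le1$. Then
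$$\partial_zQ=\tau Q,\qquad\partial_zw=\frac{\tau w}{1+\lambda^2}+\frac{Qz}{\sqrt{1+\lambda^2}}.$$
For any fixed vector $y$,
$$|\partial_z(w^Ty)^2|\le2(w^Ty)^2+2|w^Ty|(y^TQy)^{1/2}\le3(w^Ty)^2+y^TQy.$$
Adding the three parts gives $\pm\partial_zH\preceq3H$.

For $S$, (8) gives $|\partial_z\ln q(ax_i)|\le\sqrt2$, and clearly $|\partial_s\ln q(ax_i)|\le1$. The corresponding bounds for $\ln\lambda^2$ are $2$ and $4$. Finally, $\partial_s(a^2\varepsilon^2)=2a^2\varepsilon^2$.

(d) We have $E\ge\ln\lambda$. If $\lambda\le1$, then $1/\lambda=\lambda-g\le1+a^2\varepsilon^2$, which proves the lower bound. The other claims follow from
$$E\le\sum_i(q(ax_i)-1)+\lambda^2,\qquad\partial_sE=\sum_i(q(ax_i)-1)+2\lambda^2-2.\qquad\square$$

**Theorem 1.** *Under (2), if $\delta\le1/2$, then $\operatorname{err}(x)\le4n/a$.*

**Proof.** If $\|r\|\ge\varepsilon$, Lemma 1(a) gives $a^2(\|r\|-\varepsilon)^2\le2g\le2\lambda\le6\sqrt n$. This bounds the constraint error.

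For the objective, we construct a dual feasible vector. Put
$$\tau=\frac{w^Td}{\sqrt{1+\lambda^2}},\qquad\xi=\frac{\Phi d}{1-\tau},\qquad y=a\lambda(1-\tau)(r+\xi),\qquad p=\varphi(ax)-\frac{Dd}{a}.$$
Here $|\tau|\le1/2$. The equation $G=Hd$ says exactly that $p=\Phi^Ty$. By (8),
$$|p_i|\le|\varphi(ax_i)|+\delta\sqrt{\varphi'(ax_i)}\le1.$$
Thus (3) applies. Since $b^Ty=p^Tx+r^Ty$,
$$\|x\|_1-f^*\le(\|x\|_1-p^Tx)+(\varepsilon\|y\|-r^Ty).$$
By (8), the first term is at most $(n+x^TDd)/a\le(n+\sqrt n/2)/a$. For the second term, use $2\varepsilon\|r+\xi\|\le\varepsilon^2+\|r+\xi\|^2$ to obtain
$$\varepsilon\|y\|-r^Ty\le\frac{a\lambda(1-\tau)}2\big(\varepsilon^2-\|r\|^2+\|\xi\|^2\big)=\frac{(1-\tau)(1-\lambda^2)}a+\frac{d^TQd}{2a(1-\tau)}\le\frac7{4a}.$$
The sum is at most $4n/a$. $\square$

By Theorem 1, it is enough to show that the network makes $\delta$ small and keeps it small while the gain grows.

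### 3.3. Convergence

We first prove this for an inexact version of the dynamics. The result will cover both the circuit and its discretization.

**Theorem 2.** *Assume (2). Let $(x(t),s(t))$, $t\ge0$, be locally Lipschitz, with $|\dot x|_H\le2\eta$ and $|\dot s|\le2\gamma$ almost everywhere. Let $t_1\ge0$. Suppose that for almost every $t\ge t_1$ there are $v\in\mathbb R^n$, $\rho\ge0$ and $\tilde\gamma\in[\gamma/2,2\gamma]$ such that*
$$\dot x=\frac v{\max\{1,\rho/\eta\}},\quad\dot s=\tilde\gamma\chi(\rho),\quad|v+d|_H\le\frac{\delta+\eta}{20},\quad|\rho-\delta|\le\frac{\delta+\eta}{20}. \tag{10}$$
*Put $T=t_1+10+(4/\gamma)(t_1+\ln(1+S_0))$. Then $\delta\le\eta/2$ on $[T,\infty)$, and $\chi(\rho)=1$ almost everywhere there. Moreover, for every $\zeta>0$,*
$$\operatorname{err}(x(t))\le\zeta\quad\text{for all }t\ge5T+\frac2\gamma\ln\Big(1+\frac{4n}{a_0\zeta}\Big). \tag{11}$$

**Proof.** Let $t\ge t_1$. By (10),
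$$G^Tv=d^THv\le-\delta\,\frac{19\delta-\eta}{20},\qquad\frac{19\delta-\eta}{20}\le\rho\le\frac{21\delta+\eta}{20}.$$
Hence, whenever $\delta\ge\eta/2$,
$$G^T\dot x\le-\delta\min\Big\{\frac{19\delta-\eta}{20},\ \eta\,\frac{19\delta-\eta}{21\delta+\eta}\Big\}\le-0.4\,\eta\delta. \tag{12}$$

*Capture.* Suppose that $\delta>3\eta$ on an interval starting at $t_1$. On this interval $\rho>2\eta$, so $\chi=-1$ and $a$ decreases. By (12) and Lemma 1(d),
$$\dot E\le-1.2\eta^2-\tilde\gamma(E_+-2)\le-\frac\gamma2(1+E_+),$$
because $1.2\eta^2\ge4.5\gamma$. Put $\ell=\ln(1+S(t_1))$. Since $E(t_1)\le S(t_1)$, the energy becomes nonpositive within time $2\ell/\gamma$. It then falls at rate at least $\gamma/2$. By Lemma 1(d) and the decrease of $a$, it cannot fall below $-\ell$. So the interval has length at most $4\ell/\gamma$.

Lemma 1(c) gives $|\dot S|\le S$, so $\ell\le t_1+\ln(1+S_0)$. Consequently $\delta\le3\eta$ at some time in $[t_1,T-10]$.

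*Tracking.* Differentiating $\delta^2=G^TH^{-1}G$ gives
$$\delta\dot\delta=G^T\dot x+\dot s\,d^T\partial_sG-\tfrac12d^T\dot Hd.$$
For $\eta/2\le\delta\le4\eta$, (12) and Lemma 1(b),(c) yield
$$\dot\delta\le-0.4\eta+2\gamma(7\delta+10\sqrt n)+(3\eta+8\gamma)\delta\le(-0.4+0.022+0.121)\eta<-\frac\eta4.$$
Thus $\delta\le\eta/2$ after at most 10 further time units, and it never exceeds this level again. From then on $\rho<\eta$, so $\chi=1$.

For $t\ge T$, we conclude that
$$\ln(a(t)/a_0)\ge-2\gamma T+\gamma(t-T)/2=\gamma(t-5T)/2.$$
Theorem 1 now gives (11). $\square$

We can now state the main result.

**Theorem 3.** *Let $\Phi$ satisfy (2), and let $b\in\mathbb R^m$ and $\varepsilon\ge0$ be arbitrary. Take any $x_0\in\mathbb R^n$, any $a_0>0$ and any symmetric $Z_0\succ0$. Let $\kappa\ge1$ be such that all eigenvalues of $Z_0H_0$ are at least $1/\kappa$. Then (9) has a unique solution for all $t\ge0$. For every $\zeta>0$,*
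$$\operatorname{err}(x(t))\le\zeta\quad\text{for all }t\ge C\sqrt n\,\ln\Big[\kappa S_0\Big(1+\frac1{a_0\zeta}\Big)\Big], \tag{13}$$
*where $C$ is an absolute constant. Moreover, as $t\to\infty$,*
$$\operatorname{err}(x(t))=O(e^{-\gamma t}),\qquad\operatorname{dist}(x(t),X^*)=O(e^{-\gamma t/2}).$$
*In these last two estimates, the prefactors may depend on the data and the initial state.*

**Proof.** The vector field is locally Lipschitz on $\{a>0,\ Z\succ0\}$, so there is a unique maximal solution. Along it, $|\dot x|_H\le\eta$ and $|\dot s|\le\gamma$. With $\beta=0.031$, Lemma 1(c) gives
$$e^{-\beta|t-t'|}H(t)\preceq H(t')\preceq e^{\beta|t-t'|}H(t). \tag{14}$$
The inverse $Y=Z^{-1}$ obeys the linear equation $\dot Y=H-Y$. Therefore
$$Y(t)=e^{-t}Y_0+\int_0^te^{-(t-t')}H(t')\,dt'. \tag{15}$$
On a bounded time interval, (14) and (15) keep $H$ and $Y$ between positive multiples of the identity. In particular, $\dot x$ is bounded there, as is $\dot s$. Hence the solution exists for all $t\ge0$.

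Since $0\prec Y_0\preceq\kappa H_0$, (14) and (15) also give
$$\frac{1-e^{-t}}{1+\beta}H(t)\preceq Y(t)\preceq\Big(\kappa e^{-(1-\beta)t}+\frac1{1-\beta}\Big)H(t).$$
For $t\ge t_1=6+2\ln\kappa$, the eigenvalues of $ZH$ therefore lie in $[0.96,1.04]$. The matrix $ZH$ is self-adjoint in the inner product defined by $H$, and $v=-ZHd$. It follows that
$$|\rho-\delta|\le|v+d|_H\le0.04\,\delta. \tag{16}$$

So Theorem 2 applies with $\tilde\gamma=\gamma$. Since $S_0\ge n\ge2$, (11) implies (13). For $t\ge T$ we have $\dot a=\gamma a$, so Theorem 1 and (4) give the last two estimates. $\square$

As an illustration, let $\varepsilon<\|b\|$ and start from rest:
$$x_0=0,\qquad a_0=1/\|b\|,\qquad Z_0=I/\operatorname{tr}H_0. \tag{17}$$
Then $1<\lambda_0<1.3$ and $S_0\le n+3$. Also $H_0\succeq a_0^2I/2$ and $\operatorname{tr}H_0\le a_0^2(n/2+3\|\Phi\|_F^2)$, so we can take $\kappa=n+6\|\Phi\|_F^2$. For $0<\zeta\le1$, the network therefore achieves $\operatorname{err}(x)\le\zeta\|b\|$ after time
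$$O\big(\sqrt n\,\ln(n\|\Phi\|/\zeta)\big).$$
This bound does not involve the noise level, the smallest nonzero entry of the signal, or the conditioning of any column submatrix.

### 3.4. Time scale of the dynamics

Any differential equation can be made faster by multiplying its right-hand side by a large factor. Such a change does not reduce the number of explicit steps needed to follow it. The next theorem bounds that number.

**Theorem 4.** *In the setting of Theorem 3, suppose that the eigenvalues of $Z_0H_0$ lie in $[1/\kappa,1]$, as they do for (17). Apply the forward Euler method to (9) with a fixed step $0<h\le10^{-3}$. Then (13), with another absolute constant, holds for the $k$-th iterate with $t=kh$.*

**Proof.** Interpolate $x$ and $a$ linearly, and let the subscript $k$ denote values at time $kh$. During step $k$, we have $\dot s=\tilde\gamma\chi(\rho_k)$ with $0.99\gamma\le\tilde\gamma\le1.01\gamma$. The vector $\dot x$ is constant during the step. Its norm $N=|\dot x|_H$ starts at no more than $\eta$ and, by Lemma 1(c), satisfies $\dot N\le\frac12(3N+8|\dot s|)N$. Hence $N\le1.01\eta$, and (14) still holds with $\beta=0.031$.

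The eigenvalues of $Z_{k+1}H_k$ are the images of those of $Z_kH_k$ under the map $\alpha\mapsto\alpha+h\alpha(1-\alpha)$. This map is positive and increasing on $(0,2]$. Replacing $H_k$ by $H_{k+1}$ changes the extreme eigenvalues by a factor of at most $e^{\beta h}$. We also have
$$(1-0.04h)e^{\beta h}\le1,\qquad(1+0.04h)e^{-\beta h}\ge e^{h/200}.$$
By induction, $Z_k\succ0$ and the largest eigenvalue of $Z_kH_k$ is at most $1.04$. Its smallest eigenvalue $\alpha_k$ satisfies $\alpha_{k+1}\ge e^{h/200}\min\{\alpha_k,0.96\}$. Thus (16) holds at all grid points with $kh\ge200\ln\kappa$.

Between grid points, $\dot d=\dot x+H^{-1}(\dot s\,\partial_sG-\dot Hd)$. Lemma 1 gives
$$|\dot d|_H\le1.03\eta+0.032\delta,\qquad|\dot\delta|\le|\dot d|_H+\beta\delta/2.$$
Both quantities are at most $2(\delta+\eta)$. Within one step, $\delta+\eta$ and the norm $|\cdot|_H$ therefore change by a factor of at most $1.003$. Consequently $|d-d_k|_H$ and $|\delta-\delta_k|$ are at most $0.003(\delta+\eta)$, where unsubscripted quantities are taken at the current time. Combining this with (16) gives
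$$|v_k+d|_H\le0.044(\delta+\eta),\qquad|\rho_k-\delta|\le0.044(\delta+\eta).$$
So (10) holds with $v=v_k$, $\rho=\rho_k$ and $t_1=1+200\ln\kappa$. Theorem 2 gives the result. $\square$

### 3.5. Non-sparse signals

Suppose that $\Psi x$, rather than $x$, is sparse. Here $\Psi\in\mathbb R^{n'\times n}$, with $n'\ge2$, need not be invertible. We then minimize $\|\Psi x\|_1$ in (1) and use this objective in $\operatorname{err}$. Assume that $\ker\Psi\cap\ker\Phi=\{0\}$. In place of (2), scale the data so that $\|\Psi\Phi^+\|\le1$.

Replace $ax_i$ by $a(\Psi x)_i$ in $E$ and $S$, and replace $n$ by $n'$ in $\gamma$. The first term of $G$ becomes $a\Psi^T\varphi(a\Psi x)$, and $D=a^2\Psi^T\operatorname{diag}(\varphi')\Psi$. The kernel condition gives $H\succ0$.

The proofs change in only two places. Lemma 1(a) uses $\|\Psi z\|\le\|r\|$. In Theorem 1, we take $p=\varphi(a\Psi x)-a\operatorname{diag}(\varphi')\Psi d$. Then $\Psi^Tp=\Phi^Ty$ and $\|p\|_\infty\le1$, which again give the inequality in (3). Hence the bound (13) of Theorems 3 and 4 holds with $n'$ in place of $n$.

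## 4. Comparison with the LPNN models

The comparisons in this section are analytical. No simulations are reported.

### 4.1. Settling time

The speed of (9) cannot be obtained by changing only the gain or the multiplier dynamics in (5) and (6).

**Theorem 5.** *Let $0<\zeta\le1/30$ and $\varepsilon\ge0$. Put $\nu=30\zeta$, $\Phi=(1,\ 1+\nu)$ and $b=1+\varepsilon$. Suppose that $x(0)=0$ and*
$$\dot x=-\tanh(a(t)x)+\Phi^Ty(t)$$
*for any continuous functions $a(t)>0$ and $y(t)$. Then $\operatorname{err}(x(t))\le\zeta$ implies $t\ge1/(150\zeta)$.*

**Proof.** Put $z=x_2-(1+\nu)x_1$. Then $\dot z=(1+\nu)\tanh(ax_1)-\tanh(ax_2)$. If $z>0$, we have $\tanh(ax_2)\ge\tanh((1+\nu)ax_1)$. The right side is at least $\tanh(ax_1)$ for $x_1\ge0$, and at least $(1+\nu)\tanh(ax_1)$ for $x_1<0$. So $\dot z\le\nu$ whenever $z>0$, and hence $z(t)\le\nu t$.

Here $f^*=1/(1+\nu)$. If $\operatorname{err}(x)\le\zeta$, then $\Phi x\ge1-\zeta$ and
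$$\nu|x_1|\le(1+\nu)\|x\|_1-\Phi x\le3\zeta.$$
Thus $|x_1|\le0.1$, $x_2\ge0.43$ and $z\ge1/5$. It follows that $t\ge1/(5\nu)$. $\square$

On the same instances, with $\varepsilon$ fixed, network (9) started from (17) needs time $O(\ln(1/\zeta))$.

### 4.2. Recovery from noisy measurements

We finally ask how far the local stability theorem of [1] extends when (6) is left unchanged. The theory of [7] does not apply, because $\mu$ can become negative and the Lagrangian is then nonconvex in $x$.

**Theorem 6.** *(a) There is an instance with $\Phi\Phi^T=I$ and $0<\varepsilon<\|b\|$ for which (6) has an asymptotically stable equilibrium with $x\ne x^*$.*

*(b) Fix $\Phi$ satisfying (2), $b\ne0$ and $a>0$. There is $\varepsilon_0>0$, depending on these data, such that for $0<\varepsilon<\varepsilon_0$ the solution of (6) converges to $(x^*,\mu^*)$ from Lebesgue-almost every initial state in $\mathbb R^{n+1}$.*

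**Proof.** (a) Take $a=2$, $\Phi=[I_2\ \ 0]\in\mathbb R^{2\times3}$, $\theta_1=\tanh30$ and $\theta_2=1/\sqrt2$. Put
$$\bar x=(15,\ \tfrac12\operatorname{artanh}\theta_2,\ 0),\quad\bar\mu=-\tfrac1{10},\quad b_i=\bar x_i-5\theta_i,\quad\varepsilon=5\|\theta\|.$$
Then $\varepsilon^2<38<100<\|b\|^2$, and $(\bar x,\bar\mu)$ is an equilibrium. Since $\bar\mu<0$, (7) shows that $\bar x\ne x^*$.

In the linearization, the third coordinate decouples with eigenvalue $-2$. With $h_i=1.8-2\theta_i^2$, the remaining characteristic polynomial is
$$\xi(\xi+h_1)(\xi+h_2)+100\big[\theta_1^2(\xi+h_2)+\theta_2^2(\xi+h_1)\big].$$
Its coefficients are within $10^{-20}$ of those of $\xi^3+0.6\xi^2+149.84\xi+70$. They are positive, and $0.6\times149.84>70$. By the Routh–Hurwitz criterion, the equilibrium is asymptotically stable.

(b) Below, $c_1,c_2,c_3$ depend only on $\Phi$, $b$ and $a$. As $\varepsilon\to0$, the minimizer $x^*$ stays bounded, because $\Phi^+b$ is feasible. It also stays away from zero, because $\|\Phi x^*\|\ge\|b\|-\varepsilon$. Hence (7) gives $M:=\mu^*/2\to\infty$. We take $\varepsilon$ small enough for each of the steps below.

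For $V=\frac12\|x-x^*\|^2+\frac12(\mu-\mu^*)^2$, equations (6) and (7) give
$$\dot V=-(x-x^*)^T\big(\tanh(ax)-\tanh(ax^*)\big)-(\mu+\mu^*)\|\Phi(x-x^*)\|^2. \tag{18}$$
Since $\mu(t)\ge\mu(0)-\varepsilon^2t$, (18) and Gronwall's inequality show that solutions exist for all $t\ge0$.

If $\mu\ge-\mu^*$ for all large $t$, the trajectory is bounded, and LaSalle's principle gives $x=x^*$ on its limit set. Invariance of that set and $\Phi^Tr^*\ne0$ then give $\mu=\mu^*$ there. In particular, the trajectory converges to $(x^*,\mu^*)$ if $V<2(\mu^*)^2$ at some time, because this region is forward invariant and lies in $\{\mu>-\mu^*\}$.

Call a trajectory *exceptional* if it does not converge to $(x^*,\mu^*)$. Such a trajectory has $\mu<-2M$ at arbitrarily large times.

*Step 1: if $\mu<-M$ and $\|r\|\ge1$ at some time, then $\mu$ reaches $-M$ within one time unit.* We have $\dot r=\Phi\tanh(ax)-2\mu\Phi\Phi^Tr$. While $\mu\le-M$ and $\|r\|\ge1$,
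$$\frac{d\|r\|}{dt}\ge2|\mu|\|r\|-\sqrt n\|\Phi\|\ge|\mu|\|r\|,\qquad\dot\mu\ge\tfrac12\|r\|^2.$$
In particular, $\|r\|\ge1$ persists. If $\mu$ spends time $t$ in $[-2L,-L]$, where $L\ge M$, it increases by at least $(e^{2Lt}-1)/(4L)$. Hence $t\le\ln(1+4L^2)/(2L)$. For large $M$, the sum of these bounds over $L=2^jM$, $j\ge0$, is less than one.

*Step 2: drift in the null space.* Let $z$ be the orthogonal projection of $x$ onto $\ker\Phi$. Then $\|\dot z\|\le\sqrt n$ and $\|x-z\|\le\|b\|+\|r\|$. Since $u\tanh(au)\ge|u|-1/a$,
$$-z^T\dot z=z^T\tanh(ax)\ge\|z\|-n/a-\sqrt n(\|b\|+\|r\|).$$
Thus there is $c_1$ such that $d\|z\|/dt\le-1/2$ whenever $\|z\|\ge c_1$ and $\|r\|\le1$. For every $r$, and for small $\varepsilon$, it follows that
$$\frac{d\|z\|}{dt}\le-\frac12+(\sqrt n+1)\|r\|^2\le-\frac14+(\sqrt n+1)\dot\mu\quad\text{whenever }\|z\|\ge c_1. \tag{19}$$
An exceptional trajectory has $\mu<0$ at arbitrarily large times. Integrating (19) therefore shows that $\|z(t_0)\|\le c_1$ at some time $t_0$.

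*Step 3: an exceptional trajectory eventually remains in $\{\mu<-M,\ \|r\|<1\}$.* Suppose that $\mu\ge-M$ at arbitrarily large times. Then there is $t_2>t_0$ with $\mu(t_2)=-M$ and $\dot\mu(t_2)\le0$. At that time $\|r\|\le\varepsilon$.

Let $t'$ be the last time in $[t_0,t_2]$ with $\|z\|\le c_1$. Let $t''$ be the first time in $[t',t_2]$ with $\mu\ge-M$. On $[t',t'']$, the norm $\|z\|$ does not increase before the first time at which $\|r\|\ge1$. By Step 1, at most one time unit remains after that. Hence $\|z(t'')\|\le c_1+\sqrt n$. Since $\mu(t_2)\le\mu(t'')$, (19) gives the same bound at $t_2$.

Therefore $V(t_2)\le c_2+\frac98(\mu^*)^2<2(\mu^*)^2$, which contradicts exceptionality. So $\mu<-M$ for all large $t$, and Step 1 then forces $\|r\|<1$.

*Step 4: exceptional initial states form a null set.* Let $\Omega$ be the set of states whose entire forward trajectories satisfy $\mu<-M$ and $\|r\|<1$. For two such trajectories, put $A=\|r_1-r_2\|$ and $B=\|z_1-z_2\|+|\mu_1-\mu_2|$. Then $\|x_1-x_2\|\le A+B$. Subtracting the two systems gives, almost everywhere where $A>0$,
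$$\dot A\ge2MA-c_3(A+B),\qquad\dot B\le c_3(A+B).$$
Let $M\ge3c_3$. While $A>B$, we have $\dot A\ge4c_3A$ and $\dot B\le2c_3A$. So the inequality $A>B$ would persist and $A$ would grow exponentially, contrary to $A\le2$.

Hence $A\le B$ for every pair of points in $\Omega$. In the affine coordinates $(z,\mu,r)$, the set $\Omega$ is thus the graph of a Lipschitz map $(z,\mu)\mapsto r$, so it has measure zero. By Step 3, every exceptional initial state is carried into $\Omega$ by the flow at some integer time. The flow maps are local diffeomorphisms, so the union of these preimages has measure zero. $\square$

Part (a) shows that part (b) cannot hold for all $\varepsilon<\|b\|$.

## 5. Conclusion

We have given one recurrent network for basis pursuit and for recovery under a noise constraint. For every suitably scaled matrix of full row rank, and every initial state with positive gain and positive definite weights, its output approaches the exact $\ell_1$ solution set. The exponential rate depends only on the signal length. For the original noisy LPNN, local stability extends to almost global convergence at small noise levels, but not in general.

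The new network uses $O(n^2)$ adaptive weights, and our numerical constants are conservative. Its gain grows without bound, so the convergence statement concerns the output and not the whole state. It remains open whether the number of weights can be reduced, and whether $\sqrt n$ can be replaced by $\sqrt m$ up to logarithms, as it can for digital linear programming [22].
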